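\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}
\allowdisplaybreaks

\title{\bf Sharp Limits of System Identification from Partial Observations under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the first $2k$ Markov parameters of a partially observed linear system from $T$ samples. The inputs are Gaussian, and at each time, with probability $p$, an adversary who knows everything up to that time adds an arbitrary vector to the state. Existing guarantees are exact only for nilpotent systems with $p<1/(4k-2)$, and otherwise leave an error that does not decrease with $T$. We prove that if $p<1/(2k)$, the Markov parameters of every linear system can be recovered exactly in finite time, without nilpotency, stability, or a bound on the attacks. If $p\ge 1/(2k)$, even an infinite trajectory may fail to determine them. Below the threshold, one explicit constant $\theta=\theta(p,k)$ gives the optimal rates. Exact recovery with observability index $\nu$ takes $e^{\nu/\theta}$ samples up to polynomial factors. Over systems of all orders with $\|A\|_2\le\rho<1$ and sub-Gaussian attacks, the minimax error is $T^{-\theta\log(1/\rho)}$ up to logarithmic factors.
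\end{abstract}

\section{Introduction}

When the state of a linear system cannot be measured, a standard route to identification is to estimate the Markov parameters from input-output data and then to compute a realization \cite{hokalman}. Least squares is consistent for this task under independent zero-mean disturbances \cite{oymak,sarkar}, and a prefiltered version tolerates disturbances that cannot react to the recent inputs \cite{simchowitz}. An attacker who does react to the inputs can bias these methods. In fully observed systems, nonsmooth estimators still achieve exact recovery under several models of intermittent attacks \cite{yalcin,kimfull}. Partial observation is harder, because one attack affects all later outputs through the hidden state.

Kim and Lavaei \cite{kim} analyzed this problem when attacks arrive with probability $p<1/(4k-2)$. After $\tilde O(k^2m)$ samples, where $m$ is the number of inputs, their $\ell_1$-norm estimator recovers the first $2k$ Markov parameters up to an error proportional to $\|A^{2k-1}\|_2$. Their later work \cite{kimbridge} improves the dependence on the output dimension. For a system with contraction factor $\rho$, it obtains the error $O(\rho^j)$ for any $j\le 2k-1$ with $p<1/(2j)$. To our knowledge, this is the best available bound for attacks in unrestricted directions, and it does not decrease with $T$. Kim, Fang, and Lavaei \cite{kimfang} proved that such an error floor is unavoidable for nonlinear systems when the attack size grows with $T$. They asked whether it persists for attacks of fixed size and for linear systems \cite[Remark 3.6]{kimfang}. The floor can be lowered for $p<\min\{1/2,1-\rho\}$ if $C$ is known and the attacks are confined to a known subspace with a separability property; the Markov parameters are then estimated up to a linear transformation \cite{kimbridge,kimfilter}.

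In this paper, all system matrices are unknown and the attack directions are unrestricted. We show that:
\begin{enumerate}
\item for $p<1/(2k)$, the Markov parameter matrix of \emph{every} linear system is recovered exactly in finite time (Theorem \ref{thm:exact});
\item under the stability and sub-Gaussian assumptions of \cite{kim}, the error decays polynomially in $T$, uniformly in the system order (Theorem \ref{thm:rate}). Thus linear systems with Gaussian inputs have no error floor;
\item the threshold $1/(2k)$ cannot be improved (Theorem \ref{thm:threshold}), and neither can the exponents in the first two results (Theorem \ref{thm:minimax}).
\end{enumerate}

The analysis in \cite{kim} needs a majority of the outputs to be free of recent attacks. We compare the frequencies of long runs instead. A correct model explains a long run of outputs whenever there is a long pause in the attacks. A model with wrong Markov parameters can do so only while the attacks arrive at most $2k-1$ steps apart. The first event has the heavier tail exactly when $p<1/(2k)$. Our estimator searches for a model that explains many long runs. Unlike the estimator of \cite{kim}, it is not a convex program, and the version with optimal exponents takes quasi-polynomial time. Theorem \ref{thm:fast} gives a version with nearly quadratic running time, the same threshold, and weaker exponents.

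Several ingredients come from earlier work. Fitting subsets of the data and ranking the fits by a residual quantile is the idea of random sample consensus \cite{ransac} and least median of squares \cite{rousseeuw}. Consecutive small residuals are used to select clean data in \cite[Remark 3]{kimfilter}. Cancelling the hidden state with past outputs is standard in subspace identification and is used in \cite{simchowitz}. Our recursion for runs is of the classical type in \cite[Ch.~XIII]{feller}. The lower bounds use the two-point method, with contamination chosen to make two laws agree, as in \cite{chen}. For static regression, \cite{diakonikolas} shows that clean covariates allow one to beat the usual contamination floor. What is new here is the comparison of the two kinds of runs, together with causal attacks showing that this comparison is sharp.

Sections \ref{sec:prelim} and \ref{sec:problem} give the tools, the model, and the estimator. Section \ref{sec:upper} proves the recovery guarantees, and Section \ref{sec:lower} proves the matching lower bounds. Section \ref{sec:retrieve} treats the system matrices, and Section \ref{sec:conclusion} concludes.

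\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the pseudoinverse. The $i$th unit vector is $\mathbf e_i$, the $i$th entry of $w_t$ is $w_t^i$, and $x_+=\max\{x,0\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. Total variation distance takes values in $[0,1]$.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Sub-Gaussian norm \cite{vershynin}]
For a scalar random variable, $\|X\|_{\psi_2}=\inf\{c>0:\EE e^{X^2/c^2}\le2\}$. For a random vector, $\|X\|_{\psi_2}$ is the supremum of $\|v^\top X\|_{\psi_2}$ over unit vectors $v$.
\end{definition}

This is a norm, and it is at most $2\gamma$ for $N(0,\gamma^2I)$. For scalar $X$, Markov's inequality gives
\begin{equation}\label{eq:subg}
\PP\big(|X|>\|X\|_{\psi_2}\sqrt x\big)\le 2e^{-x}.
\end{equation}
We use two further standard facts.

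\begin{lemma}\label{lem:gauss}
Let $U\sim N(0,\gamma^2I)$. For a fixed matrix $\Delta\neq0$, a fixed vector $c$, and $\tau,x\ge0$,
\begin{align}
\PP(\|\Delta U+c\|_2\le\tau)&\le \frac{2\tau}{\gamma\|\Delta\|_F},\label{eq:smallball}\\
\PP\big(\|\Delta U\|_2>\gamma\|\Delta\|_F(1+\sqrt{2x})\big)&\le e^{-x}.\label{eq:gausstail}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma_i$ be the singular values of $\Delta$. For $\tau>0$, Gaussian integration gives
\[
\EE e^{-\|\Delta U+c\|_2^2/(2\tau^2)}\le\prod_i(1+\gamma^2\sigma_i^2/\tau^2)^{-1/2}\le\frac{\tau}{\gamma\|\Delta\|_F}.
\]
Markov's inequality and $\sqrt e<2$ give \eqref{eq:smallball}, and the case $\tau=0$ follows by a limit. Inequality \eqref{eq:gausstail} is Gaussian concentration for the $\|\Delta\|_F$-Lipschitz function $\|\Delta U\|_2$, whose mean is at most $\gamma\|\Delta\|_F$.
\end{proof}

\begin{lemma}[{\cite[Theorem 3.6]{tropp}}]\label{lem:tropp}
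If $M_1,\dots,M_b$ are i.i.d.\ positive semidefinite matrices and $\vartheta>0$, then
$\PP(\sum_jM_j\not\succeq xI)\le e^{\vartheta x}\tr[(\EE e^{-\vartheta M_1})^b]$.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

We observe $(u_t,y_t)$ for $0\le t<T$ from the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
where $x_t,w_t\in\RR^n$, $u_t\in\RR^m$, and $y_t\in\RR^r$. Throughout, the inputs are independent $N(0,\gamma^2I_m)$ vectors. The goal is to estimate the Markov parameter matrix
\[
G_k^*=[D\ \ CB\ \ CAB\ \cdots\ CA^{2k-2}B],
\]
which multiplies $\bU_t=[u_t^\top\ \cdots\ u_{t-2k+1}^\top]^\top$ in the expansion of $y_t$. The first two assumptions below are those of \cite{kim}. Neither is needed for exact recovery.

\begin{assumption}[Spectral norm]\label{as:stable}
$\|A\|_2<1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian attacks]\label{as:subg}
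The vector $x_0$, and each $w_t$ conditioned on $x_0,w_0,\dots,w_{t-1}$, have sub-Gaussian norm at most $\eta$.
\end{assumption}

\begin{assumption}[Causal probabilistic attack]\label{as:attack}
There are i.i.d.\ Bernoulli$(p)$ variables $\xi_t$, with $0<p<1$, and a random element $\omega$, such that $\xi$, $\omega$, and the input sequence are independent. The initial state is a function of $\omega$. The attack $w_t$ is a function of $(\omega,\xi_0,\dots,\xi_t,u_0,\dots,u_{t-\iota})$ that vanishes when $\xi_t=0$. Here $\iota\in\{0,1\}$, and $K:=2k-1-\iota\ge1$.
\end{assumption}

The element $\omega$ is the adversary's private randomness, and the functions may depend on the true system. The case $\iota=0$, in which the adversary sees the current input, is the one quoted in the introduction. The case $\iota=1$ corresponds to the adversary of \cite{kimbridge,kimfang,kimfilter}, who sees $x_0,\dots,x_t$. Our results are sharp in both cases. The paper \cite{kim} describes its adversary as using past information but does not impose causality formally. Remark \ref{rem:future} shows that the error floor cannot be removed without it. Since the adversary may discard opportunities at random, an attack admissible for $p$ is admissible for every larger value. The learner therefore needs only an upper bound on the attack probability.

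\begin{definition}[Observability index]
The observability index is the least $\nu\ge1$ such that the rows of $C,CA,\dots,CA^{\nu-1}$ span the rows of every $CA^i$. It is at most $n$, whether or not the system is observable.
\end{definition}

\begin{definition}[Run constants]
Put $q=1-p$, and let $\lambda\in(0,1)$ be the unique positive solution of
\begin{equation}\label{eq:lambda}
\sum_{i=1}^K pq^{i-1}\lambda^{-i}=1.
\end{equation}
Define
\begin{equation}\label{eq:theta}
\alpha_0=\log\frac1q,\qquad \alpha_1=\log\frac1\lambda,\qquad \theta=\frac1{\alpha_0}-\frac1{\alpha_1}.
\end{equation}
\end{definition}

The left-hand side of \eqref{eq:lambda} is decreasing in $\lambda$ and equals $Kp/q$ at $\lambda=q$. Hence
\begin{equation}\label{eq:equiv}
\theta>0\iff\lambda<q\iff p<\frac1{K+1}.
\end{equation}

We now define the estimator, assuming \eqref{eq:equiv}. Choose a memory $L\ge2k-1$, and let $\bV_t=[u_t^\top\ \cdots\ u_{t-L}^\top]^\top\in\RR^d$, where $d=(L+1)m$. The regressor $\phi_t\in\RR^{d+s}$ is one of
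\begin{align}
\phi_t&=[\bV_t^\top\ \ y_{t-2k}^\top\ \cdots\ y_{t-L}^\top]^\top, & s&=r(L-2k+1),\label{eq:arx}\\
\phi_t&=\bV_t, & s&=0.\label{eq:fir}
\end{align}
In both cases $\phi_t$ begins with $\bU_t$, and its other entries are observed by time $t-2k$. Given $\delta\in(0,1)$, choose integers
\begin{equation}\label{eq:params}
W\ge\frac{\alpha_0L+\log(s+1)+5}{\alpha_1-\alpha_0},\qquad b_0\ge 8\Big(1+\frac{2d}{W}\Big)\log\frac{5d}{\delta},
\end{equation}
and set
\[
b=b_0+s,\qquad \ell=L+W,\qquad J=\lfloor T/\ell\rfloor,\qquad N=\Big\lceil\frac{Jq^\ell}{6(s+1)}\Big\rceil.
\]
For $1\le j\le J$, \emph{block} $j$ consists of the times $(j-1)\ell,\dots,j\ell-1$. Its \emph{window} $\mathcal W_j$ consists of the last $W$ of these times.

\begin{definition}[Consensus estimator]\label{def:est}
For each $S\subseteq\{1,\dots,J\}$ with $1\le|S|\le b$, let $\Theta_S$ be the minimum-norm minimizer of $\sum_{j\in S}\sum_{t\in\mathcal W_j}\|y_t-\Theta\phi_t\|_2^2$, and let $G_S$ consist of its first $2km$ columns. Let $\score(S)$ be the $N$th smallest of the numbers
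\[
\max_{t\in\mathcal W_j}\|y_t-\Theta_S\phi_t\|_2,\qquad \max S<j\le J,
\]
or $+\infty$ if there are fewer than $N$ of them. The estimate is $\hat G_k=G_S$ for any $S$ of minimum score.
\end{definition}

Our guarantees hold once
\begin{equation}\label{eq:time}
T\ge3\quad\text{and}\quad T\ge 24(s+1)\,b\,\ell\,q^{-\ell}\log T.
\end{equation}
For the smallest $W$ allowed by \eqref{eq:params}, the identity $\alpha_0\alpha_1/(\alpha_1-\alpha_0)=1/\theta$ gives
\begin{equation}\label{eq:cost}
q^{-\ell}\le q^{-1}\big(e^5(s+1)\big)^{\alpha_0/(\alpha_1-\alpha_0)}\,e^{L/\theta}.
\end{equation}

\section{Estimation of the Markov Parameter Matrix with the Consensus Estimator}\label{sec:upper}

Throughout this section, Assumption \ref{as:attack} holds with $p<1/(K+1)$. The analysis has two parts. The first shows that the adversary cannot give a small score to a wrong model.

\begin{lemma}\label{lem:sound}
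Suppose that \eqref{eq:time} holds, and fix $\tau\ge0$. With probability at least $1-\delta/5$, every set $S$ with $\score(S)\le\tau$ satisfies
\[
\|G_S-G_k^*\|_F\le 2W\lambda^{-2k}\tau/\gamma.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:sound}.
\end{proof}

The second part is to find one set with a small score. Call a block \emph{clean} if $\xi_t=0$ at all of its times.

\begin{lemma}\label{lem:clean}
Suppose that \eqref{eq:time} holds. With probability at least $1-\delta/5$, there are at least $b_0+(s+1)N$ clean blocks. Conditioned on any such $\xi$, the set $S_0$ of the first $b_0$ clean blocks satisfies
\begin{equation}\label{eq:gram}
\sum_{j\in S_0}\sum_{t\in\mathcal W_j}\bV_t\bV_t^\top\succeq\tfrac12 b_0W\gamma^2I_d
\end{equation}
with probability at least $1-\delta/5$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:clean}.
\end{proof}

For $t$ in the window of a clean block, \eqref{eq:system} gives
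\begin{equation}\label{eq:cleanwindow}
y_t=\Theta^*\bV_t+CA^Lx_{t-L},\qquad \Theta^*=[D\ \ CB\ \cdots\ CA^{L-1}B].
\end{equation}
The next two subsections respectively cancel and bound the last term.

\subsection{Exact Recovery for a General System}

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:attack} holds with $p<1/(K+1)$. Let $(A,B,C,D)$ be any system with observability index at most $\nu$. Use the regressor \eqref{eq:arx} with $L=2k-1+\nu$. If \eqref{eq:time} holds, then
\[
\PP(\hat G_k=G_k^*)\ge1-\delta.
\]
For $\nu\ge2$ and the smallest admissible $W$ and $b_0$, it suffices that $T\ge\nu^{c}e^{\nu/\theta}$, where $c$ depends only on $k,m,r,p,\delta$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the matrix with block rows $C,CA,\dots,CA^{\nu-1}$. Then $CA^L=M\mathcal O$ for some matrix $M$. In a clean window, $\mathcal Ox_{t-L}$ equals the stack of $y_{t-L},\dots,y_{t-2k}$ minus a fixed linear function of $u_{t-L},\dots,u_{t-2k}$. By \eqref{eq:cleanwindow}, there is a single matrix $\Theta^\circ$ such that $y_t=\Theta^\circ\phi_t$ in all clean windows.

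Work on the events of Lemma \ref{lem:clean}. Go through the clean blocks in order, and track the span of the regressors in their windows. By \eqref{eq:gram}, this subspace of $\RR^{d+s}$ has dimension at least $d$ after $S_0$. It can therefore grow at most $s$ more times. Divide the next $(s+1)N$ clean blocks into $s+1$ consecutive groups of size $N$. Some group does not enlarge the span.

Let $S$ consist of $S_0$ and the clean blocks before that group which enlarge the span. Then $|S|\le b$. The least-squares residual on $S$ is zero, so $\Theta_S-\Theta^\circ$ vanishes on the span. Consequently $\Theta_S$ has zero residual in all $N$ windows of the group, and $\score(S)=0$. Lemma \ref{lem:sound} with $\tau=0$ now gives $\hat G_k=G_k^*$. The total failure probability is at most $3\delta/5$. The last assertion follows from \eqref{eq:cost}, since $s,b,\ell=O(\nu)$.
\end{proof}

\subsection{Estimation Error Independent of the System Order}

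If the observability index is unknown or large, Theorem \ref{thm:exact} may not be usable. The next bound involves neither $\nu$ nor $n$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:stable}, \ref{as:subg}, and \ref{as:attack} hold with $p<1/(K+1)$. Use the regressor \eqref{eq:fir} with any $L\ge2k-1$. If \eqref{eq:time} holds, then with probability at least $1-\delta$,
\begin{equation}\label{eq:error}
\|\hat G_k-G_k^*\|_F\le \frac{8W\log(10rT/\delta)}{\lambda^{2k}}\cdot\frac{\|CA^L\|_F}{1-\|A\|_2}\Big(\frac\eta\gamma+2\|B\|_2\Big).
\end{equation}
For all sufficiently large $T$, depending only on $k,m,p,\delta$, one may take $L=\lfloor\theta(\log T-3\log\log T)\rfloor$ with the smallest admissible $W$ and $b_0$. If $\|A\|_2\le\rho$ with $\rho\in(0,1)$, the error is then $\tilde O(T^{-\theta\log(1/\rho)})$.
\end{theorem}

\begin{proof}
The triangle inequality gives $\|x_t\|_{\psi_2}\le(\eta+2\gamma\|B\|_2)/(1-\|A\|_2)$ for all $t$. Put
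\[
\Lambda=\log\frac{10rT}\delta,\qquad E=\|CA^L\|_F\,\frac{\eta+2\gamma\|B\|_2}{1-\|A\|_2}\sqrt\Lambda.
\]
Applying \eqref{eq:subg} to each coordinate shows that $\max_{t<T}\|CA^Lx_t\|_2\le E$ with probability at least $1-\delta/5$. On this event and those of Lemma \ref{lem:clean}, equations \eqref{eq:gram} and \eqref{eq:cleanwindow} give
\begin{equation}\label{eq:ls}
\|\Theta_{S_0}-\Theta^*\|_F\le\frac{\sqrt{b_0W}\,E}{\sqrt{b_0W\gamma^2/2}}=\frac{\sqrt2E}{\gamma}.
\end{equation}
By causality, conditioned on $\xi$, the inputs in the blocks after $S_0$ are independent of $\Theta_{S_0}$. Apply \eqref{eq:gausstail} with $x=\Lambda$ at each time in the next $N$ clean windows. Outside an event of probability $\delta/5$, all residuals in these windows are at most
\[
E+\sqrt2E(1+\sqrt{2\Lambda})\le4E\sqrt\Lambda,
\]
where we used $\Lambda\ge\log30$. The minimum score is thus at most the deterministic number $\tau=4E\sqrt\Lambda$. Lemma \ref{lem:sound} gives \eqref{eq:error}, and the failure probabilities sum to at most $\delta$.

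For the smallest parameters, $W=O(L)$ and $b=O(\log L)$. By \eqref{eq:cost}, the stated $L$ makes the right-hand side of \eqref{eq:time} equal to $O(T\log\log T/\log T)$, so \eqref{eq:time} holds for large $T$. Finally, $\|CA^L\|_F\le\|C\|_F\rho^L$.
\end{proof}

\begin{remark}[Comparison with \cite{kim}]
The bound in \cite[Theorem 3]{kim} contains $A^{2k-1}$. In \eqref{eq:error}, the power $L$ grows with $T$ at a fixed attack probability, at the price of the first factor. The choice of $L$ requires no knowledge of $\rho$, $\eta$, or $n$.

To compare sample sizes, take $k\ge2$, $\iota=0$, and $p=1/(2K)=1/(4k-2)$, which covers the whole range of \cite{kim}. For $x<q$, summing the series in \eqref{eq:lambda} shows that $\lambda\le x$ whenever $pq^K\le x^K(1-x)$. This holds at $x=1-1/K$. Indeed, it can be checked directly for $K=3$, and $2(1-1/K)^K\ge e^{-1/2}\ge q^K$ for $K\ge4$. Hence $\alpha_1\ge1/K$, $\alpha_0\le1/(2K-1)$, and $\theta\ge2k-2$. With $s=0$, we may then take $L=K$ and $W=15K$, so that $q^{-\ell}=O(1)$. Condition \eqref{eq:time} reduces to $T/\log T\ge c\,km\log(km/\delta)$ for an absolute constant $c$. Thus systems with $A^{2k-1}=0$ are recovered exactly from $\tilde O(km)$ samples, compared with $\tilde O(k^2m)$ in \cite{kim,kimbridge}.
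\end{remark}

\subsection{Recovery in Nearly Quadratic Time}

Definition \ref{def:est} examines at most $T^b$ sets. For fixed $k,m,r,p,\delta$, this is $T^{O(\nu)}$ in Theorem \ref{thm:exact} and $T^{O(\log\log T)}$ in Theorem \ref{thm:rate}. If only one-element sets are examined, the cost is $T^2$ times a polynomial in $L,m,r$, counted in exact arithmetic operations. Such sets suffice if one accepts weaker exponents.

\begin{theorem}\label{thm:fast}
Restrict Definition \ref{def:est} to sets with $|S|=1$, and keep condition \eqref{eq:time}. Regard $k,m,r,p,\delta$ as fixed.
\begin{enumerate}
\item[(i)] In the setting of Theorem \ref{thm:exact}, suppose that $(A,B)$ is controllable and $W\ge(m+1)(n+L+1)$. Then $\PP(\hat G_k=G_k^*)\ge1-\delta$. In particular, $T=e^{O(n)}$ samples suffice.
\item[(ii)] In the setting of Theorem \ref{thm:rate}, suppose that $W\ge d$ and $b_0\ge e^{3\ell m^2}\log(5/\delta)$. Then \eqref{eq:error} holds with probability at least $1-\delta$. In particular, the error $\tilde O(T^{-c\log(1/\rho)})$ is attained for some $c>0$.
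\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:sound} still applies, so it is enough to find a single block with a small score. Index the inputs of a block by $0,\dots,\ell-1$, and let $X(u)$ be the $W\times d$ matrix with rows $\bV_t^\top$, $L\le t<\ell$. Let $u^0$ have one unit impulse in each channel $i=1,\dots,m$, at time $L+(i-1)(L+1)$. If $W\ge d$, then $X(u^0)$ has orthonormal columns.

(i) The same impulse pattern, with $n+L$ in place of $L$, shows that the input Hankel matrix of depth $n+L+1$ has a maximal minor which is a nonzero polynomial in the inputs. It therefore has full row rank almost surely. The fundamental lemma \cite[Corollary 2]{willems} states that, for an undisturbed controllable system with such an input, the vectors $(x_{t-L},\bV_t)$, $L\le t<\ell$, span $\RR^{n+d}$ for every initial state. In clean windows, $\phi_t$ is a fixed linear function of $(x_{t-L},\bV_t)$. The regressors of the first clean window thus span those of all clean windows, and that block has score zero. Taking $\nu=n$ and $\ell=O(n)$ gives the sample size.

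(ii) Each channel's part of $X(u)$ is a submatrix of an $\ell\times\ell$ circulant. Let $\mathcal K$ be the set of block inputs whose $\ell m$ coordinates in the real orthonormal Fourier basis are at most $\gamma$ in absolute value. This set is symmetric and has probability at least $e^{-\ell m}$. On it, $\|X(u)\|_2\le\gamma\sqrt{\ell m}$. Put $a=2\gamma\sqrt{\ell m}\,u^0$. Symmetry and the Gaussian density formula give
\[
\PP(u\in a+\mathcal K)\ge e^{-\|a\|_2^2/(2\gamma^2)}\PP(u\in\mathcal K)\ge e^{-3\ell m^2}.
\]
On $a+\mathcal K$, the least singular value of $X(u)$ is at least $\gamma\sqrt{\ell m}\ge\gamma\sqrt W$. With probability at least $1-\delta/5$, one of the first $b_0$ clean blocks has this property. The fit on the first such block satisfies the bound \eqref{eq:ls}, and the rest of the proof of Theorem \ref{thm:rate} is unchanged. Since one may take $\ell=O(L)$, condition \eqref{eq:time} holds for large $T$ with $L=\lfloor c\log T\rfloor$ and a small $c>0$.
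\end{proof}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}

We use systems with $m=r=1$. Larger dimensions follow by padding $B$, $C$, and $D$ with zeros. For $n\ge2k-1$ and $\rho\in(0,1)$, let $\Sigma_n(h)$ be the system
\[
A=\rho\sum_{i=1}^{n-1}\mathbf e_i\mathbf e_{i+1}^\top,\qquad B=h\rho^{2-2k}\mathbf e_{2k-1},\qquad C=\mathbf e_1^\top,\qquad D=0.
\]
It has $\|A\|_2\le\rho$, observability index $n$, and $G_k^*=[0\ \cdots\ 0\ \ h]$. Write $v_t=u_{t-2k+1}$ and $w_{-1}=x_0$, and set all other inputs and attacks with negative indices to zero. Then
\begin{equation}\label{eq:register}
y_t=hv_t+\sum_{i=1}^n\rho^{i-1}w_{t-i}^i.
\end{equation}
An attack at time $t$ can therefore shift each of $y_{t+1},\dots,y_{t+n}$ separately. At that time, the adversary knows $v_0,\dots,v_{t+K}$.

\subsection{The Threshold on the Attack Probability}

\begin{theorem}\label{thm:threshold}
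Let $p\ge1/(K+1)$, $n=2k-1$, and $\epsilon=\rho^{n-1}\min\{1,\eta/(4\gamma)\}$. There are attacks on $\Sigma_n(\epsilon)$ and $\Sigma_n(-\epsilon)$, satisfying Assumptions \ref{as:subg} and \ref{as:attack}, under which $(u_t,y_t)_{t\ge0}$ has the same law. Hence every estimator has error at least $\epsilon$ with probability at least $1/2$ on one of these two systems, although $A^{2k-1}=0$.
\end{theorem}

\begin{proof}
By discarding opportunities, we may assume $p=1/(K+1)$, so that $q/K=p$. Let $h=\pm\epsilon$ and $x_0=0$. The adversary keeps a counter $R_t\in\{0,\dots,K\}$. Initially, it is zero with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. It evolves by
\[
R_{t+1}=\begin{cases}(R_t-1)_+,&\xi_t=0,\\ K,&\xi_t=1,\ R_t\ge1,\\ \text{a fresh uniform element of }\{1,\dots,K\},&\xi_t=1,\ R_t=0.\end{cases}
\]
Set $w_t^i=-2h\rho^{1-i}v_{t+i}$ for $(R_t-1)_+<i\le R_{t+1}$, and set the other entries to zero. This attack is causal and vanishes when $\xi_t=0$. Each input is used at most once. Given $(\omega,\xi)$, the attacks are therefore independent centered Gaussian vectors with covariance at most $(\eta/2)^2I$, so Assumption \ref{as:subg} holds.

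By induction and \eqref{eq:register}, among the outputs from time $t$ onward, the attacks before $t$ reverse the signs of exactly the first $R_t$. Thus $y_t=Z_thv_t$, where $Z_t=1$ if $R_t=0$ and $Z_t=-1$ otherwise.

We claim that, given $Z_0,\dots,Z_t$ with $Z_t=-1$, the counter $R_t$ is uniform on $\{1,\dots,K\}$. This holds at $t=0$. Suppose that it holds at time $t$. If $Z_t=-1$, then $R_{t+1}$ equals $K$ with probability $p$ and each of $0,\dots,K-1$ with probability $q/K=p$. If $Z_t=1$, then $R_{t+1}$ is nonzero with probability $p$ and is uniform in that case. This proves the claim. It also shows that the sign changes with conditional probability $p$ in both cases.

So $Z$ is a symmetric two-state Markov chain with a uniform initial state, independent of the inputs. Since $Z$ and $-Z$ have the same law, the law of the data does not depend on the sign of $h$.
\end{proof}

\begin{remark}[Causality is needed]\label{rem:future}
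Suppose that the adversary knows the future inputs. For any $p>0$, the same proof works on $\Sigma_n(\pm\epsilon)$ with $n=\max\{2k-1,\lceil1/p\rceil\}$ and with $n$ in place of $K$. An error of order $\rho^n$ then persists for all $T$.
\end{remark}

\subsection{Optimality of the Exponents}

Below the threshold, the adversary cannot hide the system forever. The next lemma shows that it can do so for almost as long as Section \ref{sec:upper} allows.

\begin{lemma}\label{lem:lower}
Fix $k$, $p<1/(K+1)$, $\rho\in(0,1)$, and $\eta,\gamma>0$. There is a constant $c_0$ such that the following holds for all sufficiently large $n$. With $\epsilon=\eta\rho^n/(8\gamma n^3)$, there are attacks on $\Sigma_n(\epsilon)$ and $\Sigma_n(-\epsilon)$ that satisfy Assumption \ref{as:attack} and $\|x_0\|_2,\|w_t\|_2\le\eta/2$, and for which the two laws of $(u_t,y_t)_{t<T}$ are within total variation distance $n^{c_0}Te^{-n/\theta}$ for every $T$.
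\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Let $\mathcal C$ be the class of systems of any order with $\|A\|_2\le\rho$ and $\|B\|_2,\|C\|_2\le1$, under any attack satisfying Assumptions \ref{as:subg} and \ref{as:attack}. Let $\mathcal E(T)$ be the infimum of the errors $\|\hat G-G_k^*\|_F$ that an estimator with $T$ samples can guarantee on all of $\mathcal C$ with probability at least $1-\delta$. Let $T^*(\nu)$ be the least sample size at which an estimator recovers $G_k^*$ exactly, with probability at least $1-\delta$, on all members of $\mathcal C$ with observability index at most $\nu$.

\begin{theorem}\label{thm:minimax}
Fix $k,m,r,\eta,\gamma$, $\rho\in(0,1)$, $\delta\in(0,1/2)$, and $p<1/(K+1)$. There is a constant $c$ such that, for all sufficiently large $T$ and $\nu$,
\begin{gather*}
(\log T)^{-c}\,T^{-\theta\log(1/\rho)}\le\mathcal E(T)\le(\log T)^{c}\,T^{-\theta\log(1/\rho)},\\
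\nu^{-c}e^{\nu/\theta}\le T^*(\nu)\le\nu^{c}e^{\nu/\theta}.
\end{gather*}
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{thm:rate} and \ref{thm:exact}. For large $n$, both instances of Lemma \ref{lem:lower} lie in $\mathcal C$. Suppose that an estimator has error less than $\epsilon$ with probability at least $1-\delta$ on both. The two success events are disjoint, so
\begin{equation}\label{eq:twopoint}
1-2\delta\le n^{c_0}Te^{-n/\theta}.
\end{equation}
Taking $n=\nu$ gives the lower bound on $T^*(\nu)$. For $n=\lceil\theta\log T+\theta(c_0+1)\log\log T\rceil$, the right-hand side of \eqref{eq:twopoint} tends to zero. Hence $\mathcal E(T)\ge\eta\rho^n/(8\gamma n^3)$ for this $n$ and large $T$, which is the remaining bound.
\end{proof}

\begin{example}
One setting of the experiments in \cite{kim} has $k=5$, $p=1/20$, and $\rho=0.6$. With $\iota=0$, equation \eqref{eq:lambda} gives $\lambda\approx0.828$ and $\theta\approx14.2$. The minimax exponent $\theta\log(1/\rho)$ is about $7.2$. It tends to zero as $p$ approaches the threshold $1/10$.
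\end{example}

\section{Retrieving the True System}\label{sec:retrieve}

Let $\mathcal H_{0,k}=[CA^{i+j}B]_{0\le i,j<k}$, and form $\hat{\mathcal H}_{0,k}$ from $\hat G_k$ in the same way. Each of the $k$ block rows of their difference is a submatrix of $\hat G_k-G_k^*$. As observed in \cite{kim}, this gives
\[
\|\hat{\mathcal H}_{0,k}-\mathcal H_{0,k}\|_2\le\sqrt k\,\|\hat G_k-G_k^*\|_F.
\]
The estimation term in the balanced truncation analysis of \cite[Section V]{kim} therefore tends to zero under Theorem \ref{thm:rate} and vanishes under Theorem \ref{thm:exact}. When $k$ is large enough, the whole system is recovered.

\begin{corollary}
Let $(A,B,C)$ be minimal, with observability and controllability indices at most $\nu$ and $\nu'$, where $\nu+\nu'\le2k-1$. Under the conditions of Theorem \ref{thm:exact}, the system $(A,B,C,D)$ is recovered exactly up to similarity with probability at least $1-\delta$.
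\end{corollary}

\begin{proof}
We apply the Ho--Kalman construction \cite{hokalman}. When $\hat G_k=G_k^*$, we know $D$, $H=[CA^{i+j}B]$, and $H^+=[CA^{i+j+1}B]$, where $0\le i<\nu$ and $0\le j<\nu'$. We have $H=\mathcal O\mathcal R$ and $H^+=\mathcal OA\mathcal R$, where the observability matrix $\mathcal O$ and the controllability matrix $\mathcal R$ have rank $n$. Any rank factorization $H=PQ$ has $P=\mathcal OM$ and $Q=M^{-1}\mathcal R$ for an invertible $M$. Then $P^\dagger H^+Q^\dagger=M^{-1}AM$, the first block row of $P$ is $CM$, and the first block column of $Q$ is $M^{-1}B$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Against a causal adversary who sees the current input, the first $2k$ Markov parameters are identifiable for all linear systems exactly when $p<1/(2k)$. If the adversary sees only earlier inputs, the threshold is $1/(2k-1)$. Below the threshold there is no error floor, and the constant $\theta$ determines both the time to exact recovery and the minimax rate. Two questions remain open: whether the optimal exponents can be attained in polynomial time, and how the rates change when the measurements are also noisy.

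\appendix

\section{Proof of Lemma \ref{lem:sound}}\label{app:sound}

Condition \eqref{eq:time} implies $T\ge\ell$, so $J\ge T/(2\ell)$. Together with \eqref{eq:params}, it gives
\begin{equation}\label{eq:conseq}
Jq^\ell\ge12(s+1)b\log T,\qquad N\ge2b\log T,\qquad (s+1)\lambda^W\le e^{-5}q^\ell,\qquad e^{-b}\le\delta/5.
\end{equation}
Call a time $t\ge K$ \emph{covered} if at least one of $\xi_{t-1},\dots,\xi_{t-K}$ equals one.

\emph{Step 1: covered runs.} Let $P_l$ be the probability that $l$ given consecutive times are all covered, with $P_l=1$ for $l\le0$. For $l\ge1$, let $t$ be the last of these times, and decompose according to the smallest $i\ge1$ with $\xi_{t-i}=1$. We need $i\le K$, and then the last $i$ times are covered. Whether the earlier times are covered depends only on the variables before $\xi_{t-i}$. Hence $P_l=\sum_{i=1}^Kpq^{i-1}P_{l-i}$. Since $P_l\le\lambda^l$ for $l\le0$, induction and \eqref{eq:lambda} give $P_l\le\lambda^l$ for all $l$.

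\emph{Step 2: test times.} In each window, let the first \emph{test time} be the first uncovered time. Let each further test time be the first uncovered time at least $2k$ steps after the previous one. Let $M_j$ be the number of test times in $\mathcal W_j$. Since $L\ge K$, it depends only on the $\xi_t$ in block $j$. The $M_j$ are thus i.i.d.

Fix $i$ possible positions for the test times, and delete from the window the $2k$ times starting at each position. What remains is a union of intervals of total length at least $W-2ki$. If these positions are exactly the test times, all remaining times are covered. Distinct intervals are separated by at least $2k>K$ deleted times, so the events that they are covered are independent. Step 1 gives $\PP(M_j=i)\le\binom Wi\lambda^{W-2ki}$. With $\zeta=\lambda^{2k}/W$, we obtain
\begin{equation}\label{eq:mgf}
\EE\zeta^{M_j}\le\lambda^W(1+\zeta\lambda^{-2k})^W\le e\lambda^W.
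\end{equation}

\emph{Step 3: one wrong candidate.} Let $\mathcal G_t$ be generated by $\omega$, the whole sequence $\xi$, and $u_0,\dots,u_{t-1}$. By Assumption \ref{as:attack}, $x_t$ and $y_{t-1}$ are $\mathcal G_t$-measurable. At an uncovered time $t$ in a window,
\[
y_t=G_k^*\bU_t+CA^{2k-2}(Ax_{t-2k+1}+w_{t-2k+1}).
\]
Here $w_{t-2k+1}$ is zero if $\iota=0$, and it is $\mathcal G_{t-2k+1}$-measurable if $\iota=1$.

Fix $S$ and a set $S'$ of $N$ blocks after $\max S$. Let $\mathcal B$ be the event that $\|G_S-G_k^*\|_F>2\tau/(\gamma\zeta)$. Condition on $\xi$, which fixes the test times. At a test time $t$ in a block of $S'$, the matrix $\Theta_S$ is $\mathcal G_{t-2k+1}$-measurable, because $L\ge2k-1$. So are the entries of $\phi_t$ other than $\bU_t$. Therefore
\[
y_t-\Theta_S\phi_t=(G_k^*-G_S)\bU_t+c_t,
\]
where $c_t$ is $\mathcal G_{t-2k+1}$-measurable and $\bU_t$ is independent of $\mathcal G_{t-2k+1}$. By \eqref{eq:smallball}, on $\mathcal B$ this residual has norm at most $\tau$ with conditional probability at most $\zeta$.

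The residual is $\mathcal G_{t+1}$-measurable, and the next test time $t'$ satisfies $t'-2k+1\ge t+1$, also across blocks. Successive conditioning and \eqref{eq:mgf} give
\[
\PP(\mathcal B\text{ occurs and all residuals in the windows of }S'\text{ are at most }\tau)\le\EE\prod_{j\in S'}\zeta^{M_j}\le(e\lambda^W)^N.
\]

\emph{Step 4: union bound.} There are at most $(J+1)^b\le T^b$ choices of $S$ and at most $(eJ/N)^N$ choices of $S'$. By the definition of $N$ and \eqref{eq:conseq}, we have $e^2J\lambda^W/N\le6e^{-3}<e^{-1}$. The failure probability is thus at most $T^be^{-N}\le T^{-b}\le\delta/5$. \qed

\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}

The number of clean blocks is binomial with mean $\bar N=Jq^\ell$, and $\bar N\ge12b$ by \eqref{eq:conseq}. By the Chernoff bound, it is at least $\bar N/2$ except with probability $e^{-\bar N/8}\le\delta/5$. Moreover,
\[
b_0+(s+1)N\le b+1+\bar N/6\le\bar N/2.
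\]

Now condition on $\xi$. The matrices $Y_j=(W\gamma^2)^{-1}\sum_{t\in\mathcal W_j}\bV_t\bV_t^\top$, $j\in S_0$, are i.i.d.\ with mean $I_d$. Let $\Gamma=\gamma^{-2}\EE\bV_t\bV_{t'}^\top$, which is the block shift by $t-t'$. The Gaussian fourth-moment formula gives
\[
\gamma^{-4}\EE[\bV_t\bV_t^\top\bV_{t'}\bV_{t'}^\top]=I_d+\Gamma^2+(\tr\Gamma)\Gamma.
\]
The last term is $dI_d$ when $t=t'$ and zero otherwise. The matrix $\Gamma^2$ has norm at most one and vanishes unless $2|t-t'|\le L$, which holds for at most $L+1\le d$ values of $t'$. Hence $\|\EE Y_j^2\|_2\le v:=1+2d/W$.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $\EE e^{-\vartheta Y_j}\preceq e^{-\vartheta+\vartheta^2v/2}I_d$. Apply Lemma \ref{lem:tropp} with $x=b_0/2$ and $\vartheta=1/(2v)$. It shows that \eqref{eq:gram} fails with probability at most $de^{-b_0/(8v)}\le\delta/5$. \qed

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

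Let $h=\pm\epsilon$. We define a reference law that does not depend on the sign of $h$, and we show that the adversary can reproduce it until an unusually long run occurs. Implicit constants depend only on the fixed parameters, and $n$ is large throughout. Put
\[
\kappa=\frac1n,\qquad\sigma=\epsilon\gamma n^2,\qquad f_a=\kappa\Big(\frac\lambda4\Big)^a,\qquad\beta=f_K,\qquad\lambda'=\lambda-2\kappa,\qquad\bar q=\frac{q(1+\kappa)}{1-2\beta}.
\]
By \eqref{eq:lambda}, $\mu(a)=pq^{a-1}\lambda^{-a}$ is a probability distribution on $\{1,\dots,K\}$. It satisfies
\begin{equation}\label{eq:mu}
p=\lambda\mu(1),\qquad q\mu(a)=\lambda\mu(a+1)\quad(a<K),\qquad q\mu(K)=1-\lambda,
\end{equation}
where the last identity follows by summing the others. Also define
\[
H=\Big\lfloor\frac{n\alpha_0-2\log n}{\alpha_1-\alpha_0}\Big\rfloor,\qquad g_j=\beta^{-1}\bar q^{\,n-K}(q/\lambda')^{j-1}.
\]
Since $\kappa$ and $\beta$ are of order $1/n$ and $H=O(n)$, we have $g_H=O(n)\,q^n(q/\lambda)^H=O(1/n)$. Hence
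\begin{equation}\label{eq:g}
g_1\le\dots\le g_H\le1.
\end{equation}

\emph{Step 1: the reference law.} Let $Z$ be a Markov chain on $\{-1,0,1\}$, independent of the inputs, with $Z_0=0$. From $0$, it moves to each of $\pm1$ with probability $\beta$ and otherwise stays. From $\pm1$, it stays with probability $\lambda'$ and otherwise moves to $0$. Let $\Upsilon$ be the uniform law on $[-(1+\kappa)\sigma,(1+\kappa)\sigma]$. Set $y_t=Z_thv_t$ if $Z_t\ne0$, and draw $y_t$ independently from $\Upsilon$ if $Z_t=0$. Since $Z$ and $-Z$ have the same law, the resulting law $\mathbb Q$ of $(u,y)$ is the same for both signs of $h$.

\emph{Step 2: rules that the adversary can implement.} Define an \emph{age} $a_t$ as follows. Draw $a_0\sim\mu$ using $\omega$. Put $a_{t+1}=1$ if $\xi_t=1$, and $a_{t+1}=a_t+1$ otherwise. Consider any rule that generates a label $Z_t$ and an output $y_t$ in the following way.
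\begin{itemize}
\item At a \emph{free} age $a_t\le K$, the pair $(Z_t,y_t)$ is drawn from a law depending on $a_t$, on $v_0,\dots,v_t$, and on the earlier labels and outputs, subject to $|y_t-hv_t|\le2\sigma$.
\item At a \emph{masked} age $K<a_t\le n$, we have $Z_t=0$, and $y_t-hv_t$ is uniform on $[-\sigma,\sigma]$.
\item At an age $a_t>n$, we have $Z_t=1$ and $y_t=hv_t$.
\end{itemize}
Each time uses its own independent random seed, stored in $\omega$.

Such a rule is realized by a causal attack. At $t=-1$ and at each $t$ with $\xi_t=1$, the adversary computes the offsets $y_{t'}-hv_{t'}$, $t<t'\le t+n$, that the rule would produce if no further opportunity arrived. Only the free ages require knowledge of the inputs, so only $v_0,\dots,v_{t+K}$ are needed. For $t=-1$, these are all zero. Using \eqref{eq:register}, the adversary chooses $w_t$ to replace the previously planned offsets with the new ones. Both are at most $2\sigma$ in absolute value, so
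\[
\|w_t\|_2\le4\sqrt n\,\sigma\rho^{1-n}\le\eta/2.
\]

The adversary stops attacking once it sees an input with $|u_t|>\gamma n$. Such an input occurs before time $T$ with probability at most $2Te^{-n^2/2}$. From now on, condition on inputs for which this does not happen, so that $|hv_t|\le\kappa\sigma$.

\emph{Step 3: an invariant.} Merge all ages above $n$ into one state $\infty$, and write $\mathbf 1_a$ for the point mass at $a$. Let $\pi_t$ be the conditional law of $a_t$ given the labels and outputs up to time $t$. We construct the rule inductively so that $(Z_t,y_t)$ has the reference transitions until a run of nonzero labels reaches length $H$. Up to that time, we maintain the following properties.
\begin{enumerate}
\item[(a)] If $Z_t=0$, then $\pi_t(\infty)=0$, $\pi_t(a)\ge f_a\mu(a)$ for $a\le K$, and $\pi_t(a)\le\bar q^{\,a-K-1}$ for $K<a\le n$.
\item[(b)] If $Z_t\neq0$ is the $j$th label of its run, then $\pi_t=(1-g)\mu+g\mathbf 1_\infty$ with $0\le g\le g_j$. Moreover, $g=0$ if $Z_t=-1$.
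\end{enumerate}
After that time, the rule uses $Z_t=1$ and $y_t=hv_t$ at free ages. At $t=0$, take $Z_0=0$ and $y_0\sim\Upsilon$. Then $\pi_0=\mu$, and (a) holds.

Since $\xi_t$ is independent of $a_t$ and of the labels and outputs so far, the conditional law $\tilde\pi$ of $a_{t+1}$ is
\[
\tilde\pi(1)=p,\qquad\tilde\pi(a+1)=q\pi_t(a)\quad(a<n),\qquad\tilde\pi(\infty)=q\big(\pi_t(n)+\pi_t(\infty)\big).
\]
We split $\tilde\pi$ into nonnegative measures $\tilde\pi_z$, $z\in\{-1,0,1\}$, whose total masses are the reference probabilities of $Z_{t+1}=z$. All masked ages go to $\tilde\pi_0$, and $\infty$ goes to $\tilde\pi_1$. At a free age $a$, the rule selects the label $z$ with probability $\tilde\pi_z(a)/\tilde\pi(a)$. If $z\ne0$, it outputs $zhv_{t+1}$, and $\pi_{t+1}$ is then the normalization of $\tilde\pi_z$.

\emph{Case $Z_t=0$.} By (a) and \eqref{eq:g}, $\tilde\pi(\infty)\le\bar q^{\,n-K}=\beta g_1\le\beta$. Put
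\[
\tilde\pi_{-1}=\beta\mu,\qquad\tilde\pi_1=(\beta-\tilde\pi(\infty))\mu+\tilde\pi(\infty)\mathbf 1_\infty,
\]
and let $\tilde\pi_0$ be the remainder. The normalizations of $\tilde\pi_{\pm1}$ satisfy (b) with $j=1$. By (a) and \eqref{eq:mu}, $\tilde\pi(a)\ge\lambda f_{a-1}\mu(a)=4f_a\mu(a)$ for $a\le K$. At most $2\beta\mu(a)\le2f_a\mu(a)$ has been removed from this age. The remaining mass at age one is at least $p-2\beta\ge2\kappa$. Thus
\begin{equation}\label{eq:left}
\tilde\pi_0(a)\ge2f_a\mu(a)\quad(a\le K),\qquad F:=\sum_{a\le K}\tilde\pi_0(a)\ge2\kappa.
\end{equation}

\emph{Case $Z_t=z\ne0$, at position $j<H$ of its run.} By (b) and \eqref{eq:mu},
\[
\tilde\pi=(1-g)\big(\lambda\mu+(1-\lambda)\mathbf 1_{K+1}\big)+g(p\mathbf 1_1+q\mathbf 1_\infty).
\]
Put $\tilde\pi_z=(\lambda'-gq)\mu+gq\mathbf 1_\infty$ and $\tilde\pi_{-z}=0$, and let $\tilde\pi_0$ be the remainder. Since $gq/\lambda'\le g_{j+1}\le1$, the measure $\tilde\pi_z$ is nonnegative, and its normalization satisfies (b) at position $j+1$. On the free ages,
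\[
\tilde\pi_0\ge\big((1-g)\lambda-\lambda'+gq\big)\mu=\big(2\kappa+g(q-\lambda)\big)\mu\ge2\kappa\mu.
\]
So \eqref{eq:left} holds in this case too.

\emph{Outputs with label zero.} Let $M\le1$ be the mass of $\tilde\pi_0$ on the masked ages. Since $|hv_{t+1}|\le\kappa\sigma$, a masked output has a density $\varphi\le1+\kappa$ with respect to $\Upsilon$. At a free age with label zero, draw the output from the density
\[
\chi(y)=\frac{M+F-M\varphi(y)}F
\]
with respect to $\Upsilon$. This function integrates to one, and $\chi\ge1-\kappa/F\ge1/2$ by \eqref{eq:left}. Because $M\varphi+F\chi=M+F$, the conditional law of the output given label zero is exactly $\Upsilon$. Bayes' rule gives
\[
\pi_{t+1}(a)=\frac{\tilde\pi_0(a)\chi(y_{t+1})}{M+F}\ge f_a\mu(a)\quad(a\le K),\qquad
\pi_{t+1}(a)\le\frac{(1+\kappa)\tilde\pi(a)}{M+F}\quad(K<a\le n).
\]
The upper bound in (a) is trivial at $a=K+1$. For $a\ge K+2$, the last expression is zero if $Z_t\ne0$. If $Z_t=0$, it equals $\bar q\,\pi_t(a-1)$, because $M+F=1-2\beta$. Hence (a) holds at time $t+1$.

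These updates express $\pi_{t+1}$ as a function of the labels, the outputs, and $v_0,\dots,v_{t+1}$. All offsets are at most $(1+2\kappa)\sigma\le2\sigma$. The rule therefore has the form required in Step 2, and the induction is complete.

\emph{Step 4: total variation.} The attacked process and the reference process can be coupled to agree until a nonzero run reaches length $H$. Under the reference law, this happens before time $T$ with probability at most $T\lambda^{H-1}$. Each attacked law of $(u_t,y_t)_{t<T}$ is thus within $T\lambda^{H-1}+2Te^{-n^2/2}$ of $\mathbb Q$. Finally,
\[
\lambda^{H-1}\le\lambda^{-2}\,n^{2\alpha_1/(\alpha_1-\alpha_0)}\,e^{-n/\theta}.
\]
The triangle inequality proves the lemma with $c_0=1+2\alpha_1/(\alpha_1-\alpha_0)$. \qed

\end{document}
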